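# Counting Messages: Differentiable Inference Meets Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable logics such as TensorLog consult a knowledge graph only by multiplying vectors with its relation matrices. We determine how accurately any network can answer a query with a given number of these products. Suppose that the answer scores are polynomials of bounded degree in the fact weights, and that the weights are a Gaussian perturbation of an arbitrary knowledge graph. Then the least possible mean squared error is the tail of the squared singular values of the query's gradient, up to constant factors in the error and in the number of products. Nothing is assumed about the gradient, and the constants do not depend on the number of entities. For exact answers, the cost is the rank of the gradient, up to twice the degree. It follows, unconditionally, that every depth-bounded logic program needs either $O(1)$ or at least $n-O(1)$ products on $n$ entities. For tree-shaped programs we find the exact optimum.

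## 1 Introduction

### 1.1 Motivation

Several systems embed logical reasoning in neural networks by storing each relation of a knowledge graph (KG) as a matrix. A set of candidate entities is a vector, and following a relation is a matrix-vector product, which we call a *message*. Cohen, Yang, and Mazaitis (2017) showed how to compile polytree-limited logic programs into sequences of messages. They also used #P-hardness to argue that their language, TensorLog, is close to the limit of what can be compiled into a neural network.

Hardness of a whole language says little about the cost of one query. Consider the theory of Figure 1, with `X` given and `Y` to be scored.

```
trip(X,Y)  :- road(X,Y).      trip(X,Y) :- road(X,Z), trip(Z,Y).
trip(X,Y)  :- rail(X,Y).      trip(X,Y) :- rail(X,Z), trip(Z,Y).

close(X,Y) :- knows(X,Y), knows(X,Z), knows(Z,Y).

ring(X,Y)  :- pays(X,Y), owns(Y,Z), funds(Z,W), hires(W,Y).
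```
*Figure 1: Three predicates with different costs.*

Unrolling `trip` to depth $d$ produces at least $2^d$ messages, although $2d$ suffice. The clause for `close` is not polytree-limited, yet two messages evaluate it. For `ring`, we will see that exact inference is about as expensive as reading a whole relation, so one must settle for an approximation.

A network is free to use random probes, nonlinear layers, or learned messages that resemble no proof. We would like to know the best that any such network can do: given a query and a budget of $q$ messages, how small can the error be?

### 1.2 Approach and Contributions

The answer can be read from a quantity that deep-learning platforms already compute. Take a random linear combination of the answer scores, and differentiate it with respect to the relation matrices. The result is again a list of matrices, so it has singular values.

Our main result, Theorem 1, says that these singular values determine the whole tradeoff between messages and error. The best error with $q$ messages is, up to constants, the error of the best rank-$q$ approximation to the gradient. For a scalar linear function this is the theorem of Eckart and Young (1936). We prove it for every polynomial, with no symmetry or low-rank hypothesis.

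The lower bound is short. The obstacle to the upper bound is that the singular vectors depend on the KG, which the network has not seen. It is not even clear that a useful first message exists. In a tree-shaped clause one starts at a leaf, but an arbitrary polynomial has no clause structure. In Section 3 we prove a quantitative substitute for the fact that a tree has two leaves, and turn it into a network with $d$ rounds of messages, where $d$ is the degree.

We also treat exact inference. Theorem 2 gives much smaller constants in that case, and allows sparse KGs with positive weights. Theorem 3 applies it to logic programs. Related work and examples follow in Sections 4 and 5.

## 2 Background

### 2.1 Response functions

A KG has $n$ constants and $k$ relations. The weights of a binary relation $p$ form an $n\times n$ matrix $M_p$, and those of a unary relation form an $n\times1$ matrix. We write $M=(M_1,\dots,M_k)$. The rank and singular values of such a list are those of its block-diagonal matrix. The norm $\|\cdot\|$ of a vector, matrix or tensor is the Euclidean norm of its entries.

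A *response function* is a polynomial map $f$ from weights to $\mathbb R^N$, of degree at most $d\ge1$. Its *gradient* is
$$G(M,\lambda)=\nabla_M\langle\lambda,f(M)\rangle,\qquad \lambda\in\mathbb R^N .$$

The main example is proof counting. Take a function-free Horn theory without constants, which is non-recursive or has a depth bound. As in TensorLog, the variables of each clause head are distinct and occur in the body. A query $p(c,Y)$ *unfolds* into finitely many clauses with head $p(X,Y)$ and only KG literals in their bodies. The unnormalized score $g[y]$ is the sum, over these clauses and all bindings with $X=c$ and $Y=y$, of the product of the weights used.

### 2.2 Message-passing networks

A *$q$-message network* is a randomized procedure that knows $f$. At most $q$ times, it chooses a relation $p$ and a vector, and receives $x^\top M_p$ or $M_py$. It then outputs an estimate of $f(M)$. Its choices and output may be arbitrary measurable functions of the *transcript*, which consists of its random seed and the replies so far.

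The *kernel* $L$ of a transcript is the linear space of changes to $M$ that alter none of the replies. We use three standard facts.

**(F1)** A linear functional that vanishes on $L$ equals $\langle G,\cdot\rangle$ for some $G$ of rank at most $q$. Indeed, it is a linear function of the replies, so it has the form $X\mapsto\sum_{j\le q}x_j^\top X_{p_j}y_j$.

**(F2)** Suppose the weights are standard Gaussian. Given the transcript, their projection on $L^\perp$ is known, and their projection on $L$ is standard Gaussian in $L$. This follows by induction on the messages, because orthogonal components of a Gaussian are independent.

**(F3)** Let $h$ be a vector-valued polynomial of degree at most $e\ge1$ in a standard Gaussian, and write $\operatorname{Var}h=\mathbb E\|h-\mathbb Eh\|^2$. The Hermite expansion gives
$$\operatorname{Var}h\le \mathbb E\|\nabla h\|^2\le e\operatorname{Var}h .$$
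If $w$ is the Hermite component of degree $e$, then $h-w$ has degree less than $e$, and
$$\mathbb E\|w\|^2=\|\nabla^eh\|^2/e!,\qquad \mathbb E\|\nabla w\|^2=\|\nabla^eh\|^2/(e-1)! .$$
Here $\nabla^eh$ is the constant tensor of $e$-th derivatives.

### 2.3 Complexity of approximate inference

Let $M=M^0+\nu Z$, where $M^0$ is any known KG, $\nu>0$, and $Z$ has independent standard Gaussian entries. Messages to $M$ and to $Z$ are interchangeable. We therefore regard $f$ as a polynomial in $Z$, and differentiate with respect to $Z$.

Let $\mathrm{err}_q(f)$ be the infimum of $\mathbb E\|f-\text{output}\|^2$ over $q$-message networks. For a matrix $A$, let $t_s(A)=\sum_{i>s}\sigma_i(A)^2$ be its squared distance from the matrices of rank at most $s$. With $\lambda$ an independent standard Gaussian vector, define
$$\mathrm{tail}_s(f)=\mathbb E\,t_s\big(G(Z,\lambda)\big).$$
One backward pass and one singular value decomposition give an unbiased estimate of $\mathrm{tail}_s(f)$ for all $s$ at once.

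**Theorem 1.** *There are integers $C_d=(2d)^{O(d)}$ and $C'_d=(2d)^{O(d^2)}$ such that, for every response function $f$ of degree at most $d$ and every integer $s\ge0$,*
$$\mathrm{err}_s(f)\ \ge\ \frac1d\,\mathrm{tail}_s(f)
\qquad\text{and}\qquad
\mathrm{err}_{kC_ds}(f)\ \le\ C'_d\,\mathrm{tail}_s(f).$$
*The upper bound is attained by a network that sends its messages in $d$ parallel rounds.*

The proof is in Section 3. Two consequences do not mention gradients.

First, depth beyond the degree buys only constant factors. Any $q$-message network, however adaptive, can be replaced by one with $d$ rounds, $kC_dq$ messages, and at most $dC'_d$ times the error.

Second, scoring all answers is no harder than scoring one random mixture of them, even if the messages may be tailored to the mixture. Since $\mathrm{tail}_q(f)=\mathbb E_\lambda\,\mathrm{tail}_q(\langle\lambda,f\rangle)$, we have
$$\mathrm{err}_{kC_dq}(f)\le dC'_d\ \mathbb E_\lambda\,\mathrm{err}_q(\langle\lambda,f\rangle).$$

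### 2.4 Complexity of exact inference

Now fix any set of facts. Their weights range over $(0,1)$, and all other weights are zero. Let $Q(f)$ be the least $q$ for which some $q$-message network outputs exactly $f(M)$, with probability at least $2/3$, for almost every such weighting.

The gradient now has entries only at the facts. Let $r(f)$ be the least $r$ such that, for almost every $(M,\lambda)$, the other entries can be filled in to give rank at most $r$. If the KG is *complete*, meaning that every possible fact has a weight, nothing is filled in. Then $r(f)$ is the largest rank of $G(M,\lambda)$ at any real point, because minors are polynomials.

**Theorem 2.** *For every set of facts and every response function of degree at most $d$,*
$$r(f)\le Q(f)\le 2d\,r(f).$$

The proof is in the appendix. Section 5.3 shows that a factor of $d$ is necessary.

For logic programs we can say more. The *split graph* of an unfolded clause has a vertex for each variable other than $X$, and a separate *source* vertex for each occurrence of $X$. Binary literals are edges, and unary literals are vertex labels. Loops and parallel edges count as cycles.

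Suppose every split graph is a tree, and root it at $Y$. Each edge has a *type* $\delta$, consisting of its relation and its direction relative to the root. Deleting an edge leaves a rooted *subtree* $\tau$ below it. It leaves a *context* $\kappa$ above it, in which we mark the upper endpoint. The *Hankel matrix* $H_\delta$ has rows and columns indexed by isomorphism classes of contexts and subtrees. Its entry $H_\delta[\kappa,\tau]$ counts the edges of type $\delta$, over all unfolded clauses, whose deletion leaves $\kappa$ and $\tau$.

**Theorem 3.** *Fix a theory and a query, and let $g$ be its proof-counting response on the complete KG with $n$ constants.*

*(a) If all split graphs are acyclic, then $Q(g)=O(1)$. Otherwise $Q(g)\ge n-O(1)$.*

*(b) If all split graphs are trees, and $k_1$ unary relations occur in them, then for all large $n$*
$$Q(g)=r(g)=k_1+\sum_\delta\operatorname{rank}H_\delta .$$

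This is also proved in the appendix. Note that $n$ messages are enough to read a whole relation.

## 3 Near-optimal inference for polynomial response functions

In this section we prove Theorem 1. After the lower bound, we treat tensors that depend linearly on one Gaussian argument, then multilinear forms, and finally all polynomials.

### 3.1 The lower bound

Fix an $s$-message network, and let $\Pi$ be the orthogonal projection on the kernel of its transcript. Given the transcript, the expected squared error is at least the conditional variance of $f$. By (F2) and (F3), this is at least $1/d$ times the conditional expectation of $\|\Pi G\|^2$.

By (F1), $G-\Pi G$ has rank at most $s$, so $\|\Pi G\|^2\ge t_s(G)$. Taking expectations proves the first inequality.

### 3.2 Numeric encoding

For $s=0$ the upper bound follows from (F3), by outputting $\mathbb Ef$. Assume $s\ge1$.

We may also assume that $Z$ is a single rectangular matrix. To see this, place the $k$ matrices on the diagonal of a larger matrix, whose other entries are Gaussians drawn by the network. The tail is unchanged, and a message to the larger matrix is simulated with $k$ messages.

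We work with tensors $T\in V_1\otimes\dots\otimes V_m\otimes E$, where all spaces are Euclidean and $m\ge2$. For $z\in E$, the contraction of $T$ with $z$ is $T(z)$. An operator with subscript $i$ acts on the factor $V_i$, so operators with different subscripts commute. The *marginal* $\rho_i(T)$ is $AA^\top$, where $A$ is $T$ flattened into a matrix with rows indexed by $V_i$. Thus $\langle T,B_iT\rangle=\operatorname{tr}(B_i\rho_i(T))$.

Choose subspaces $U_i\subseteq V_i$, with orthogonal projections $P_i$. They split $T$ into orthogonal components
$$T_J=\prod_{i\in J}P_i\prod_{i\notin J}(I-P_i)\,T,\qquad J\subseteq\{1,\dots,m\}.$$
We say that $T_J$ has $|J|$ *hits*. Minimizing over all choices with $\dim U_i\le R$, define
$$\alpha_R(T)=\min\|T_\emptyset\|^2,\qquad \beta_R(T)=\min\sum_{|J|\le1}\|T_J\|^2 .$$
So $\alpha_R$ is small when most of $T$ can be given one hit, and $\beta_R$ is small when most of it can be given two.

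For example, the form $a^\top X_1X_2X_3b$ is a tensor with six factors. It has two hits, from the lines spanned by $a$ and $b$. These are the two ends of the chain, where message passing can begin.

### 3.3 One Gaussian argument

We show that if $T(z)$ nearly has two hits, in subspaces that may depend on a Gaussian $z$, then $T$ nearly has one hit in fixed subspaces. We start with tensors whose marginals are small. Throughout, $R\ge1$ is an integer and $z$ is standard Gaussian in $E$.

**Lemma 1.** *Suppose $\rho_i(T)\preceq I$ for all $i$, and $K=\|T\|^2\ge1024\,m^6R$. Then $\mathbb E\,\beta_R(T(z))\ge K/2$.*

*Proof.* Write $S=T(z)=\sum_az_aT^a$, and put $\mu=256m^4$. Define smoothed projections
$$\Phi_i=\rho_i(S)\big(\rho_i(S)+\mu I\big)^{-1}.$$
They satisfy $0\preceq\Phi_i\preceq I$ and $\mathbb E\operatorname{tr}\Phi_i\le\mathbb E\|S\|^2/\mu=K/\mu$.

Let $A$ and $B$ be the flattenings of $S$ and $T^a$ along $V_i$, and let $W=(AA^\top+\mu I)^{-1}$. Then $\Phi_i=I-\mu W$. Differentiating in $z_a$ gives
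$$(\partial_a\Phi_i)A=(\mu W)\,B\,(A^\top WA)+\mu\,(WA)\,B^\top(WA).$$
The operator norms of $\mu W$ and $A^\top WA$ are at most $1$, and that of $WA$ is at most $1/(2\sqrt\mu)$. Hence
$$\|(\partial_a\Phi_i)S\|\le\tfrac54\|T^a\|.\tag{1}$$

For $i\ne j$, Gaussian integration by parts gives
$$\mathbb E\langle S,\Phi_i\Phi_jS\rangle=\mathbb E\sum_a\Big(\langle T^a,\Phi_i\Phi_jT^a\rangle+\langle\Phi_jT^a,(\partial_a\Phi_i)S\rangle+\langle\Phi_iT^a,(\partial_a\Phi_j)S\rangle\Big).$$
By the hypothesis on marginals, both $\sum_a\langle T^a,\Phi_i\Phi_jT^a\rangle$ and $\sum_a\|\Phi_iT^a\|^2$ are at most $\operatorname{tr}(\Phi_i\rho_i(T))\le\operatorname{tr}\Phi_i$. Cauchy–Schwarz and (1) now give
$$\mathbb E\langle S,\Phi_i\Phi_jS\rangle\le\frac K\mu+\frac52\frac K{\sqrt\mu}\le\frac{4K}{\sqrt\mu}.\tag{2}$$

Next let $P_i,P_j$ be any orthogonal projections of rank at most $R$. Then
$$P_iP_jS=P_j\,P_i(I-\Phi_i)S+P_i\Phi_i\,P_j(I-\Phi_j)S+P_iP_j\Phi_i\Phi_jS .$$
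The matrix $(I-\Phi_i)A=\mu WA$ has operator norm at most $\sqrt\mu/2$. So the first term has norm at most $\sqrt{R\mu}/2$, and likewise the second. Therefore
$$\|P_iP_jS\|^2\le2R\mu+2\langle S,\Phi_i\Phi_jS\rangle .$$

The right side does not depend on the projections. The components of $S$ with at least two hits have total squared norm at most $\sum_{i<j}\|P_iP_jS\|^2$. Using (2),
$$\mathbb E\,\beta_R(S)\ge K-m^2R\mu-\frac{4m^2K}{\sqrt\mu}\ge K-\frac K4-\frac K4 .\qquad\square$$

A rescaling removes the hypothesis on marginals.

**Lemma 2.** *For every $T$, we have $\alpha_{1024m^7R}(T)\le8\,\mathbb E\,\beta_R(T(z))$.*

*Proof.* Take any $\varepsilon>\mathbb E\beta_R(T(z))$. Put $K_0=1024m^6R$ and $\eta=2\varepsilon/K_0$. Over positive definite operators $X_i$ on $V_i$, minimize
$$\frac1\eta\langle T,X_1\cdots X_mT\rangle+\sum_i\big(\operatorname{tr}X_i-\log\det X_i\big).$$
The first term is nonnegative, and the sum diverges if any eigenvalue tends to $0$ or $\infty$. So a minimizer exists. Put $T'=X_1^{1/2}\cdots X_m^{1/2}T$.

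Replace $X_i$ by $X_i^{1/2}(I+\theta B)X_i^{1/2}$, with $B$ symmetric, and differentiate at $\theta=0$. This gives
$$\rho_i(T')=\eta\,(I-X_i).$$
In particular $X_i\preceq I$, and all marginals of $T'/\sqrt\eta$ are at most $I$. Also $\operatorname{tr}(I-X_i)=K$, where $K=\|T'\|^2/\eta$.

The number $\beta_R(S)$ is the squared distance from $S$ to the set of sums $\sum_{i<j}S_{ij}$ in which, for some subspaces $U_1,\dots,U_m$ of dimension at most $R$, each $S_{ij}$ lies in $U_i$ along factor $i$ and in $U_j$ along factor $j$. The contraction $X_1^{1/2}\cdots X_m^{1/2}$ maps this set into itself. Hence
$$\mathbb E\beta_R(T'(z))\le\mathbb E\beta_R(T(z))<\varepsilon .$$
If $K\ge K_0$, Lemma 1 would make the left side at least $\eta K/2\ge\varepsilon$. So $K<K_0$, and $\|T'\|^2<2\varepsilon$.

Now let $U_i$ be spanned by the eigenvectors of $X_i$ with eigenvalue below $1-1/m$. Then $\dim U_i\le mK<mK_0$, and $I-P_i\preceq(1-1/m)^{-1}X_i$. Consequently
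$$\|T_\emptyset\|^2\le(1-1/m)^{-m}\|T'\|^2\le8\varepsilon .$$
Letting $\varepsilon$ decrease proves the lemma. $\square$

### 3.4 Multilinear forms

An $e$-linear form $T$ on matrices is a tensor with $2e$ factors, namely a row factor and a column factor for each argument. Fixing all arguments but one leaves a matrix. For symmetric $T$ and independent standard Gaussian matrices $Z_2,\dots,Z_e$, put
$$\gamma_s(T)=\mathbb E\,t_s\big(T(\cdot,Z_2,\dots,Z_e)\big).$$

Lemma 2 uses up a hit each time it frees an argument. The next proof recovers that hit by freeing each argument in turn.

**Lemma 3.** *There are integers $B_e=(2e)^{O(e)}$ such that every symmetric $e$-linear form satisfies $\beta_{B_es}(T)\le8^{e-1}e!\,\gamma_s(T)$.*

*Proof.* For $e=1$, $T$ is a matrix. Its leading $s$ left and right singular vectors show that $\beta_s(T)\le t_s(T)$, so take $B_1=1$.

Let $e\ge2$, and put $D=8^{e-2}(e-1)!$. Choose an argument $\ell$, and fill it with a Gaussian matrix $Z$. The remaining form $T(Z)$ is symmetric, and $\mathbb E\gamma_s(T(Z))=\gamma_s(T)$. By induction,
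$$\mathbb E\,\beta_{B_{e-1}s}(T(Z))\le D\gamma_s(T).$$
Apply Lemma 2 with $m=2e-2$, taking argument $\ell$ as the factor $E$. We obtain fixed subspaces, of dimension at most $1024(2e)^7B_{e-1}s$, in the factors outside argument $\ell$. The part of $T$ with no hit outside argument $\ell$ has squared norm at most $8D\gamma_s(T)$.

Do this for every $\ell$, and in each factor take the sum of the subspaces obtained. Enlarging subspaces preserves all $e$ bounds. A component with at most one hit has no hit outside some argument $\ell$. These components therefore have total squared norm at most $8eD\gamma_s(T)$. Take $B_e=1024e(2e)^7B_{e-1}$. $\square$

### 3.5 General response functions

**Lemma 4.** *Let $h$ be a vector-valued polynomial of degree at most $e$ in a Gaussian matrix, where $1\le e\le d$. There are subspaces $U,V$, of total dimension at most $(2d)^{O(d)}s$, such that the restriction of $\nabla^eh$ to*
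$$L=\{X:\ x^\top X=0\text{ for all }x\in U,\ \ Xy=0\text{ for all }y\in V\}$$
*has squared norm at most $\Lambda\,\mathrm{tail}_s(h)$, where $\Lambda=8^dd!\,d^d$.*

*Proof.* Let $T=\nabla^eh$. Contracting its output factor with $\lambda$ gives a symmetric $e$-linear form $T(\lambda)$. Let $G$ be the gradient of $h$, and put $b=e-1$. For $b\ge1$, polarization gives
$$T(\lambda)(\cdot,Z_1,\dots,Z_b)=\frac{b^{b/2}}{2^b}\sum_{\epsilon\in\{\pm1\}^b}\epsilon_1\cdots\epsilon_b\ G\Big(\frac{\epsilon_1Z_1+\dots+\epsilon_bZ_b}{\sqrt b},\lambda\Big).$$
Indeed, $G$ has degree at most $b$ in the matrix, and the signed average keeps only the terms that are linear in each $Z_i$.

Each matrix at which $G$ is evaluated here is standard Gaussian. Replace each value of $G$ by its best rank-$s$ approximation. By convexity of the squared norm,
$$\mathbb E_\lambda\,\gamma_{2^bs}(T(\lambda))\le d^d\,\mathrm{tail}_s(h).$$
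This also holds for $b=0$, since then $T(\lambda)=G$.

Apply Lemma 3 to each $T(\lambda)$. Then apply Lemma 2 with $m=2e$ and $z=\lambda$. We obtain subspaces of dimension at most $(2d)^{O(d)}s$ for which $\|T_\emptyset\|^2\le\Lambda\,\mathrm{tail}_s(h)$. Let $U$ be the sum of those in row factors, and $V$ the sum of those in column factors. The restriction of $T$ to $L$ is an orthogonal projection of $T_\emptyset$. $\square$

The network is shown in Figure 2. Each round lowers the degree of the function that remains to be computed.

```
h := f
for e = d, d-1, ..., 1:
    choose U and V for h by Lemma 4
    send a basis of U on the left and a basis of V on the right
    substitute the replies into h, leaving a polynomial on L
    subtract from h its Hermite component w_e of degree e
return the constant h
```
*Figure 2: The network for Theorem 1.*

The space $L=U^\perp\otimes V^\perp$ is again a full space of matrices. By (F2), the unseen part of $Z$ is standard Gaussian in it. A message to that part is obtained from one message to $Z$ and the earlier replies. So Lemma 4 applies in every round, conditionally on the transcript. The subspaces can be chosen measurably, as minimizers of a continuous function on a compact set. The total number of messages is $(2d)^{O(d)}s$.

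It remains to bound the error. Let $h_e$ be the polynomial at the start of round $e$, and let $a_e=\mathbb E\,\mathrm{tail}_s(h_e)$. Thus $a_d=\mathrm{tail}_s(f)$. By Lemma 4 and (F3),
$$\mathbb E\|w_e\|^2\le\Lambda a_e,\qquad\mathbb E\|\nabla w_e\|^2\le\Lambda a_e .$$
Substituting the replies multiplies the gradient on both sides by orthogonal projections, which cannot increase $t_s$. Also $\sqrt{t_s(A+B)}\le\sqrt{t_s(A)}+\|B\|$. Hence
$$a_{e-1}\le(1+\sqrt\Lambda)^2a_e\le4\Lambda a_e .$$
Finally, $f(Z)$ is exactly the output plus the values of $w_1,\dots,w_d$. The root mean squared error is therefore at most
$$\sum_{e=1}^d\sqrt{\Lambda a_e}\ \le\ (4\Lambda)^{d/2}\sqrt{\mathrm{tail}_s(f)} .$$
This proves Theorem 1, with $C'_d=(4\Lambda)^d$. $\square$

## 4 Related Work

### 4.1 Differentiable logics and query evaluation

TensorLog, Neural LP (Yang, Yang, & Cohen, 2017) and relation-set following (Cohen, Sun, Hofer, & Siegler, 2020) all reason by multiplying vectors with relation matrices. Known lower bounds for cyclic queries typically rest on complexity hypotheses (see Mengel, 2025), or restrict the computation to semiring circuits (Fan, Koutris, & Zhao, 2024). Ours restrict only the access to the KG.

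Hankel rank is the classical measure for weighted automata on words (Fliess, 1974) and trees (Bozapalidis & Louscou-Bozapalidou, 1983), and for noncommutative branching programs (Nisan, 1991). The construction in Theorem 3(b) adapts that idea. The additional content is that no nonlinear, adaptive or randomized network does better.

### 4.2 Matrix-vector query complexity

Sun, Woodruff, Yang, and Zhang (2019) studied this model systematically, and proved an $\Omega(n/\log n)$ bound for triangle detection. Conditioning arguments like (F2) are a standard source of lower bounds (Simchowitz, El Alaoui, & Recht, 2018). Dereziński, Epperly, and Meyer (2026) and Chen et al. (2026) relate the cost of linear systems or spectral sums to univariate polynomial approximation. These results concern particular problems or spectral functions. Theorem 1 applies to arbitrary polynomials in the matrix entries.

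Montanari and Wein (2022) showed that constant-degree estimators for a spiked Gaussian matrix are asymptotically no better than tree-shaped ones, which message passing evaluates. That result is close to ours in spirit. It relies on permutation symmetry and a large-$n$ limit, whereas Theorem 1 needs neither and controls the number of messages.

### 4.3 Spaces of low-rank matrices and tensors

For $m=2$, Lemma 2 is an approximate form of the theorem of Flanders (1962) on linear spaces of low-rank matrices. That case is closely related to the noncommutative Khintchine inequalities for $p<1$ (Pisier & Ricard, 2017). The quantity $\alpha_R$ is an approximate version of slice rank (Tao, 2016). The rescaling in Lemma 2 is a regularized form of tensor scaling (Bürgisser et al., 2018).

Lowering the degree in rounds is a familiar technique for decision trees (see Buhrman & de Wolf, 2002). The proof of Theorem 2 combines it with the flatness of the fibers of a gradient map (Hartman & Nirenberg, 1959).

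## 5 Examples

### 5.1 The theory of Figure 1

For `trip` with paths of length at most $d$, a context is a suffix of some length $j<d$. Its Hankel row is the sum of all paths of length at most $d-1-j$. Each of the two Hankel matrices has rank $d$, so the optimum is $2d$ messages. For `close`, the only nonzero Hankel matrix has rank two.

For `ring`, Theorem 3 gives $n-O(1)$. Approximation is also expensive when $M^0=0$ and $\nu=1$. In that case $\operatorname{Var}g=n^3$. The gradient block of `funds` is the transpose of $M_{\tt hires}DM_{\tt owns}$, where $D$ is diagonal with entries $\lambda_yM_{\tt pays}[c,y]$.

This block has expected squared norm $n^3$. The fourth powers of its singular values have expected sum $O(n^5)$, since the operator norm of a Gaussian matrix has fourth moment $O(n^2)$. By Cauchy–Schwarz,
$$\mathrm{tail}_q(g)\ge n^3-O(\sqrt q\,n^{5/2}).$$
By Theorem 1, reducing the error below one eighth of the variance takes $\Omega(n)$ messages.

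### 5.2 Possible-worlds semantics

Under tuple independence, the clause `p(X,Y) :- a(X,Z), b(Z,Y)` has scores
$$f[y]=1-\prod_z\big(1-M_{\tt a}[c,z]\,M_{\tt b}[z,y]\big).$$
Let $M_{\tt a}$ and $\lambda$ be all ones, and let $M_{\tt b}=I$. Then the gradient block of `b` is $I$. So $Q(f)\ge n$ on the complete KG, while proof counting needs two messages. The two semantics are separated without any complexity hypothesis.

### 5.3 Path-finding in a layered graph

Let one relation join consecutive layers of a graph with $d+1$ layers, each of width $w\ge2d$. Write $A_1,\dots,A_d$ for its blocks, and $u_c$ for the indicator of a constant in the first layer. Put $a_j=u_c^\top A_1\cdots A_j$, and take the response $a_d$.

Block $j$ of the gradient is the outer product of $a_{j-1}$ and $A_{j+1}\cdots A_d\lambda$. Concatenating these vectors over the layers gives a completion of rank one. So $r=1$.

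Nevertheless $Q=d$. Give the blocks Gaussian weights. A message amounts to one message to each block, so by (F2) the blocks stay independent given the transcript. We claim that after $j<d$ messages, $a_j$ almost surely lies outside the span of the vectors sent to $A_{j+1}$ on the left.

This is clear for $j=0$. Suppose it holds for $j$. Given the transcript and $A_1,\dots,A_j$, the vector $a_{j+1}$ is Gaussian with covariance of rank at least $w-j>j+1$. The span in the next claim is already determined and has dimension at most $j+1$, so $a_{j+1}$ almost surely avoids it. For $j=d-1$, the same covariance bound shows that $a_d$ is guessed with probability zero.

## 6 Concluding Remarks

For a polynomial query, the singular values of the gradient determine how much accuracy a budget of messages can buy, and its rank determines the cost of an exact answer. For logic programs, the exact cost is bounded precisely when every cycle passes through the input variable.

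The results have limits. We count messages and ignore the arithmetic between them. In particular, the network of Figure 2 is built from a tensor with $n^{O(d)}$ entries, so it is not a practical compiler. Theorem 1 perturbs every entry of the KG, and its constants grow quickly with the degree. We do not know whether they can be made polynomial in $d$, as in Theorem 2, or whether Theorem 1 extends to perturbations confined to a sparse set of facts.

## Appendix A. Proofs

### Theorem 2: $r(f)\le Q(f)\le2d\,r(f)$

**Lower bound.** Run a $q$-message network on standard Gaussian weights for the facts. By (F2), given the transcript, $M$ has a density on $M+L$. If the output is correct with positive conditional probability, then the polynomial $f$ is constant on $M+L$. Its gradient then vanishes on $L$, and by (F1) has a completion of rank at most $q$.

Thus, almost surely, a correct output implies that such a completion exists for every $\lambda$. Gaussian and Lebesgue measure have the same null sets, so $r(f)\le Q(f)$.

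**Upper bound.** Put $r=r(f)$. We first analyze one round. Let $f$ have degree at most $e\ge1$ on an affine space $\mathcal A$ of weightings, with direction space $L_0$. Put $F(M,\lambda)=\langle\lambda,f(M)\rangle$. Suppose that, on a set of points $\zeta=(M,\lambda)$ of positive measure in $\mathcal A\times\mathbb R^N$, there are relations $p_j$ and vectors $x_j,y_j$ with
$$\partial_XF(\zeta)=\sum_{j=1}^rx_j^\top X_{p_j}y_j\qquad\text{for all }X\in L_0 .\tag{3}$$
We show that some $2r$ messages lower the degree.

Condition (3) is semialgebraic. We use three standard facts (van den Dries, 1998). A semialgebraic set of positive measure has an interior point. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

Hence there is a nonempty open set on which the $p_j$ are fixed and the $x_j,y_j$ are $C^1$ functions of $\zeta$. Shrink it so that the Hessian of $F$ has constant rank, and choose $\zeta_0=(M_0,\lambda_0)$ in it. Send the vectors $x_j(\zeta_0)$ and $y_j(\zeta_0)$. The new kernel is
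$$L=\{X\in L_0:\ x_j(\zeta_0)^\top X_{p_j}=0\text{ and }X_{p_j}y_j(\zeta_0)=0\text{ for all }j\}.$$
For $X\in L$, the product rule shows that the right side of (3) has zero derivative at $\zeta_0$. So $(X,0)$ lies in the kernel of the Hessian at $\zeta_0$.

By the constant rank theorem, near $\zeta_0$ the image of $\nabla F$ is a manifold, and so are its fibers. The tangent space of a fiber is the kernel of the Hessian. Since the Hessian is symmetric, this kernel is the normal space of the image at the point $\nabla F$. It is therefore constant along the fiber, so the fiber is locally an affine space.

It follows that $\nabla F$ is constant on $\zeta_0+(L\times\{0\})$ near $\zeta_0$. But $\nabla_\lambda F=f$, so the polynomial $f$ is constant on $M_0+L$. Its homogeneous part of degree $e$ then vanishes on $L$. Hence $f$ has degree less than $e$ on every translate of $L$.

The network repeats this for $e=d,\dots,1$. In each round it uses a semialgebraic selection of $2r$ messages that lower the degree, if any exist. Condition (3) is inherited by affine subspaces. By Fubini's theorem, for almost every weighting in $(0,1)$, it holds at almost every such weighting in each affine space that the network reaches. So suitable messages exist in every round. After $2dr$ messages, $f$ is constant on the remaining space. $\square$

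### Theorem 3(a): bounded cost or $n-O(1)$

If all split graphs are forests, belief propagation evaluates each component with at most one message per literal. Sources start with the indicator $u_c$ of $c$, and components that do not contain $Y$ contribute scalar factors.

Otherwise, some literal, of a relation $p$, lies on a cycle. The cycle avoids the sources, since they have degree at most one. Give weight one to all unary facts, and to all binary facts with arguments $(a,a)$, $(a,c)$ or $(c,a)$. Give weight zero to the rest, and let $\lambda$ be all ones.

Consider the gradient block of $p$, without row and column $c$. It is a sum of $O(1)$ nonnegative matrices. There is one for each choice of a clause, a set $S$ of variables containing $X$, and a $p$-literal $\ell$ with no variable in $S$. This matrix differentiates $\ell$, and sums over the bindings in which exactly the variables of $S$ equal $c$.

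Delete $S$ and $\ell$ from the clause's graph. If the endpoints of $\ell$ are now disconnected, the sum factors, and the matrix has rank at most one. If they are equal or still connected, every binding of nonzero weight gives them the same constant, and the matrix is diagonal.

For our literal on a cycle, with $S=\{X\}$, every diagonal entry is positive: bind all variables other than $X$ to the same constant. The block is thus an invertible diagonal matrix of order $n-1$, plus a matrix of rank $O(1)$. So $r(g)\ge n-O(1)$, and Theorem 2 applies. $\square$

### Theorem 3(b): the exact optimum

For a rooted tree $\tau$, let $v(\tau)[a]$ be the weighted count of bindings that send the root to $a$ and the sources to $c$. Extend $v$ linearly to combinations of trees. The tree $\bullet$ consisting of one source has $v(\bullet)=u_c$.

**Lower bound.** Regard a context as a tree rooted at its marked vertex, with $\lambda$ as an extra unary relation on its old root. Contexts and subtrees are then pairwise non-isomorphic rooted trees. If $\delta,\delta'$ are the two types of a binary relation $p$, suitably ordered, its gradient block is
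$$\sum_{\kappa,\tau}H_\delta[\kappa,\tau]\,v(\tau)v(\kappa)^\top+\sum_{\kappa,\tau}H_{\delta'}[\kappa,\tau]\,v(\kappa)v(\tau)^\top .$$
If the vectors $v(\tau)$ and $v(\kappa)$ are linearly independent, this block has rank $\operatorname{rank}H_\delta+\operatorname{rank}H_{\delta'}$. Each unary relation that occurs contributes one more to the generic rank. So it suffices to find one weighting at which the vectors are independent, since they are then independent almost everywhere.

As $v(\bullet)$ is supported on $c$, we only need independence of the other vectors on the coordinates $a\ne c$. Multiply all binary weights that involve $c$ by $\epsilon$. Divide the vector of a tree with $b$ sources by $\epsilon^b$, and let $\epsilon\to0$. Binding any non-source vertex to $c$ costs an extra factor $\epsilon$ on its parent edge, so those bindings disappear. In the limit, an edge to a source acts as a unary relation. We may therefore assume that there are no sources.

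We now follow an argument of Lovász (1967). At a fixed root constant, the counts of non-isomorphic trees are linearly independent polynomials, provided there are enough constants. To see this, take a tree with the most vertices in a supposed dependence. An injective binding of it produces a monomial that no other tree in the dependence can produce.

There are therefore finitely many weightings at which the matrix of counts is invertible. For large $n$, take their disjoint union. A connected tree sees only the part that contains its root, so the vectors are independent.

**Upper bound.** Let $W_\delta$ be the row space of $H_\delta$, viewed as a space of linear combinations of trees. The network reads the $k_1$ unary relations. It then sends $v(w)$ along type $\delta$, for each $w$ in a basis of $W_\delta$. We must show that these vectors can be computed in time to be sent, and that the replies determine $g$.

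Multiply trees other than $\bullet$ by merging their roots. Under $v$, this is the entrywise product. These trees are the monomials of a polynomial ring. Its generators are the unary relations and the trees $\delta[\tau]$, which consist of a new root joined to $\tau$ by an edge of type $\delta$. Extend $\delta[\cdot]$ linearly, so that $v(\delta[w])$ is the reply to $v(w)$.

For a polynomial $P$ and a monomial $\kappa$, define
$$P_{\kappa,\delta}=\sum_\tau\Big(\text{coefficient of }\kappa\text{ in }\frac{\partial P}{\partial\,\delta[\tau]}\Big)\,\tau .$$
Then $P$ is a polynomial in the unary relations and the linear forms $\delta[P_{\kappa,\delta}]$. Indeed, the derivative of $P$ vanishes in every direction annihilated by all of these forms.

If $P$ is the sum of the unfolded clauses, then $P_{\kappa,\delta}$ is the row of $H_\delta$ indexed by $\kappa$, marked at its root. Next, let $P$ be row $\kappa_0$ of some $H_{\delta_0}$, without its $\bullet$ term. Then $P_{\kappa,\delta}$ is again a row of $H_\delta$. Its context is obtained by attaching $\kappa$ below the mark of $\kappa_0$ with an edge of type $\delta_0$, and moving the mark to the root of $\kappa$. The counts agree because an edge determines the edge above it.

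By linearity, every $w\in W_{\delta_0}$ is a multiple of $\bullet$, plus a polynomial in unary relations and elements $\delta[w']$ with $w'\in W_\delta$. Each $w'$ needed here has smaller height than $w$, where the height of a combination is that of its tallest tree.

Choose the basis of each $W_\delta$ so that its members of height at most $j$ span all elements of height at most $j$, for every $j$. Send the basis vectors in order of increasing height. Each is computable from earlier replies, and at the end so is $g$. This takes $k_1+\sum_\delta\operatorname{rank}H_\delta$ messages. $\square$
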